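# Optimal Error Bounds For One-Shot Distributed Location Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ machines holds one sample from a known distribution shifted by an unknown location parameter, and sends one short message to a coordinator. Under regularity conditions on the distribution, Jin [10] obtained mean squared error $O(\sigma^2/m)$ with $O(m)$ bits, where $\sigma$ is the scale. We first show that this bound holds for every distribution, with one bit per machine. Our main result then determines the optimal error, up to universal constants, for every log-concave distribution and every assignment of message lengths. The optimal error is often far below $\sigma^2/m$, and it depends on both the sharpest edge and the longest tail of the density. With one bit per machine, its order is $1/(m\log m)$ for the uniform distribution, $1/(m\sqrt{\log m})$ for the half-normal and $1/m$ for the exponential. With $2m$ bits shared unevenly, it is $(\log m/m)^2$ for all three. Our protocol is deterministic, and our lower bound allows shared randomness.

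## 1 Problem Setup

We work in the coordinator communication model, with one real sample per machine as in the main theorem of [10]. Machine $i\in\{1,\dots,m\}$ observes $X_i=\theta+Z_i$. The $Z_i$ are independent copies of a variable $Z$ with known distribution $\mu$, and $\theta\in[-U,U]$ is unknown.

In a *one-shot protocol*, machine $i$ sends a string of $b_i$ bits computed from $X_i$, and the coordinator computes an estimate $\hat\theta$ from the $m$ strings. A randomized protocol may also use a seed that is independent of the data and known to everyone. We write $K_i=2^{b_i}$ and

$$R(b_1,\dots,b_m)=\inf_{\text{protocols}}\ \sup_{|\theta|\le U}\mathbb E\big[|\hat\theta-\theta|^2\big],$$

where the infimum includes randomized protocols.

We prove three results.

- Theorem 5.1 gives $R(1,\dots,1)=O(\sigma^2/m)$ for every distribution.
- Theorem 6.1, our main result, gives the order of $R(b_1,\dots,b_m)$ for every log-concave distribution when $\sigma\log m\le U\le\sigma e^{cm}$.
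- Corollary 6.1 gives the optimal error for the $O(m)$ total communication used in [10]. It identifies exactly the log-concave distributions for which $\sigma^2/m$ cannot be improved.

The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Logarithms are natural, and $\log_+=\max(\log,0)$. We assume throughout that $m$ exceeds a universal constant.

## 2 Existing Literature

For Gaussian $\mu$, Braverman et al. [4] attain error $O(\sigma^2/m)$ with $O(m)$ bits, and Jin [10] extends their protocol to other densities. Cai and Wei [6] determine the Gaussian minimax rate for all message lengths. They find that in one dimension it depends only on the total number of bits. Our results show that this fails for other log-concave distributions.

Kipnis and Duchi [11] and Kumar and Vatedka [12] study the constant in front of $1/m$ for one-bit estimation in location families. For an unknown distribution with a bounded moment, Miao [16], Lau and Scarlett [14], and concurrent work discussed in [14] show that one-shot one-bit protocols attain the optimal interactive rates of [13]. Those rates are worst-case over a moment class and are never faster than $\sigma^2/m$.

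The general lower bounds of Han et al. [8] and Barnes et al. [1] assume a regular model with a score function. Without communication limits, densities with sharp edges are known to admit faster rates [9]. Wang and Gao [20] recently described these rates through quantiles for symmetric log-concave densities.

Duchi et al. [7] attain the unconstrained rate for the uniform distribution with polylogarithmic communication, but their protocol is interactive. Vempaty and Varshney [19] consider non-regular models in the CEO problem, where long blocks of independent parameters are coded together. We know of no earlier characterization of the one-shot error over all log-concave distributions.

Several of our tools are borrowed. Separate coarse and fine messages appear in [4, 6, 10], and localization by a codebook is from [13]. Our staggered grids are a deterministic form of dithering [18]. Estimation by tests at shrinking scales goes back to Le Cam [15] and Birgé [2]. Equation (5) is an integral representation of a divergence of the kind discussed in [17]. The first step of Lemma 6.4 is an elementary case of $K$-divisibility [5].

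## 3 Jin's Estimation Protocol

After rescaling by $\sigma$, the protocol of [10] has two phases. In the first, $O(\log(m/\sigma))$ machines send truncated samples, whose median locates $\theta$ roughly. In the second, the coordinator uses bits whose means are fractional parts of shifted samples. It averages these bits and locally inverts $h(\theta)=\mathbb E[X-\lfloor X\rfloor]$.

The resulting bound $O(\sigma^2/m)$ [10, Theorem 5.2 and Corollary 5.1] requires, among other conditions, that $h'$ have finitely many zeros per period and that $|\theta|\le\mathrm{poly}(m)$. Both its constant and the number of bits per machine depend on $\mu$. For a uniform distribution on a unit interval, $h$ is constant and the second phase learns nothing.

We keep the idea of reducing the samples modulo a period, but choose the period according to the distribution. A long period keeps the tail of the density from wrapping around and covering a sharp edge. A short period gives finer resolution. For log-concave distributions, we will show that balancing these two effects is optimal among all one-shot protocols.

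## 4 General Estimation Protocol

Phase 1 applies to any $\mu$. After a known shift, choose $\sigma>0$ with $\Pr[|Z|\le\sigma]\ge3/4$, and rescale so that $\sigma=1$. Assume $U\le e^{cm}$ and let $r=\lfloor m/4\rfloor$.

Call the intervals $[2k,2k+2)$ that meet $[-U-1,U+1]$ *cells*, and treat the rest of the line as one extra cell. Give each cell $k$ a codeword $v_k\in\{-1,1\}^r$ so that $|\langle v_k,v_l\rangle|\le r/50$ for $k\ne l$. For small $c$, random codewords have this property with positive probability by Hoeffding's inequality. Let $\chi=\mathbb E[e^{\mathrm i\pi Z/4}]$, and take $\operatorname{sign}(0)=1$.

> **Data:** the samples of the $2r$ machines with the smallest $b_i$, in two groups of $r$.
>
> 1. Machine $j$ of the first group sends $B_j$, the $j$th entry of the codeword of the cell containing its sample.
> 2. Machine $j$ of the second group, holding sample $X$, sends $B'_j=\operatorname{sign}\cos(\pi X/4-2\pi j/r)$.
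> 3. $\gamma_0\leftarrow$ the midpoint of the bounded cell $k$ that maximizes $\langle B,v_k\rangle$.
> 4. $S_0\leftarrow\frac1r\sum_jB_j'e^{2\pi\mathrm ij/r}$.
> 5. $\gamma\leftarrow$ the solution of $\pi\gamma/4\equiv\arg(S_0/\chi)\pmod{2\pi}$ nearest to $\gamma_0$, projected onto $[-U,U]$.
>
> **Algorithm:** Phase 1: Arbitrary Distribution

For Phase 2, suppose that $\mu$ has a log-concave density $f$, taken upper semicontinuous, and distribution function $F$. Shift the median to $0$, put $\sigma=1/f(0)$, and rescale so that $\sigma=1$. Lemma 5.2(e) gives $\Pr[|Z|>1]\le e^{-2}$, so this scale also serves for Phase 1. On the interior of the support, define the two-sided hazard rate and its tail by

$$\lambda(x)=\frac{f(x)}{\min(F(x),1-F(x))},\qquad u(\alpha)=\Pr[\lambda(Z)\ge\alpha].$$

Write $u=u_-+u_+$, where the two terms come from $Z<0$ and $Z>0$.

**Definition 4.1.** Let $K\ge2$. A pair $(a,L)$ with $a\ge2$, $L\ge1$ and $u(a)>0$ is *$K$-admissible* if

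$$\Pr[|Z|>L]\le Ku(a).$$

For $A\ge2$, let

$$I_K(A)=\sup\Big\{\int_0^a\min\Big(\alpha,\frac KL\Big)u(\alpha)\,d\alpha\ :\ (a,L)\text{ is $K$-admissible},\ a\le A\Big\}.$$

**Definition 4.2.** The *precision* of the message lengths $b_1,\dots,b_m\ge1$ is

$$A_*=\sup\Big\{A\ge2:\ \sum_{i=1}^mI_{K_i}(A)\ge A^2\Big\}.$$

The optimal error will turn out to be of order $\sigma^2/A_*^2$.

Phase 2 uses the machines not used in Phase 1. Cap each $K_i$ at the least power of two that is at least $16m^2$. Group the machines by the resulting value $K$, so that there are $O(\log m)$ groups.

For each group, choose a $K$-admissible pair $(a,L)$ with $a\le A_*$ whose integral is at least $I_K(A_*)/2$. Replace $L$ by $\max(L,K/a)$, which preserves admissibility and the integral. For a large universal constant $C_0$, set

$$P=C_0L,\qquad\delta=P/K,\qquad p(\alpha)=\min(\alpha,K/L)\,u(\alpha).$$

For $1\le\alpha\le a$ we define a $P$-periodic function $\xi_\alpha$. If $u_-(\alpha)\ge u_+(\alpha)$, put $x_\alpha=F^{-1}(u_-(\alpha))$ and let $\xi_\alpha$ be the indicator of

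$$\Big[x_\alpha-\frac6\alpha,\ x_\alpha+\frac1{10\alpha}\Big]+P\mathbb Z.$$

Otherwise let $\xi_\alpha(y)=-\tilde\xi_\alpha(\delta-y)$, where $\tilde\xi_\alpha$ is the indicator defined in the same way for $-Z$. For $t\le1/80$, put

$$\psi_t(y)=t\int_1^{\min(a,1/(40t))}\xi_\alpha(y)\,d\alpha.$$

Let $V$ be uniform on $[0,\delta]$ and independent of $Z$. A subscript $i$ refers to the group of machine $i$. As in [10], we assume that the coordinator can evaluate quantities determined by $\mu$.

> 1. In a group of $N$ machines, machine $j\in\{0,\dots,N-1\}$, holding sample $X$, sends $\lceil X/\delta-j/N\rceil\bmod K$. This reveals $Y=\delta(\lceil X/\delta-j/N\rceil+j/N)$ modulo $P$.
> 2. $t\leftarrow1/80$, and $\vartheta\leftarrow$ the point of $t\mathbb Z$ nearest to $\gamma$.
> 3. **while** $t\ge1/A_*$ **do**
>    - $S_t(\vartheta)\leftarrow\sum_i\big(\psi_{i,t}(Y_i-\vartheta)-\mathbb E[\psi_{i,t}(Z+V_i)]\big)$
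>    - $\vartheta\leftarrow\vartheta-2t\operatorname{sign}S_t(\vartheta)$
>    - $t\leftarrow3t/4$, then round $\vartheta$ to the nearest point of $t\mathbb Z$
> 4. **return** the projection of $\vartheta$ onto $[-U,U]$.
>
> **Algorithm:** Phase 2: Log-Concave Distribution

No message depends on $\gamma$, so all messages are sent simultaneously. The protocol is deterministic, and machine $i$ sends at most $b_i$ bits.

## 5 Algorithm Analysis

We first analyze Phase 1 for an arbitrary distribution. We then collect properties of log-concave densities and use them to bound the error of Phase 2. All lemmas refer to the rescaled problem with $\sigma=1$.

### 5.1 Error for an Arbitrary Distribution

**Lemma 5.1.** For $0<s\le1$, we have $\Pr[|\gamma-\theta|>s]\le Ce^{-cms^2}$.

*Proof.* Let $\pi_k$ be the probability that a sample falls in cell $k$. The mean of $\langle B,v_k\rangle/r$ is within $1/50$ of $\pi_k$. By Hoeffding's inequality and a union bound, with probability $1-Ce^{-cm}$ every $\langle B,v_k\rangle/r$ is within $1/25$ of $\pi_k$.

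One of the two cells meeting $[\theta-1,\theta+1]$ has probability at least $3/8$. Every cell missing this interval has probability at most $1/4$. On the event above, the chosen cell therefore meets the interval, and $|\gamma_0-\theta|\le2$.

For fixed $x$, the function $y\mapsto e^{2\pi\mathrm iy}\operatorname{sign}\cos(\pi x/4-2\pi y)$ has variation at most $C$ on $[0,1]$ and integral $\frac2\pi e^{\mathrm i\pi x/4}$. Comparing the integral with its Riemann sum gives

$$\Big|\mathbb E[S_0]-\tfrac2\pi e^{\mathrm i\pi\theta/4}\chi\Big|\le C/r.$$

Also $|\chi|\ge\frac34\cos\frac\pi4-\frac14>\frac14$. For $s\ge C/r$, Hoeffding's inequality shows that $\arg(S_0/\chi)$ is within $\pi s/4$ of $\pi\theta/4$ modulo $2\pi$, except with probability $Ce^{-cms^2}$. Together with $|\gamma_0-\theta|\le2$, this gives $|\gamma-\theta|\le s$. For $s<C/r$ the claim is trivial. □

**Theorem 5.1.** *Let $\mu$ be any distribution that gives mass at least $3/4$ to an interval of length $2\sigma$, and let $U\le\sigma e^{cm}$. Phase 1 uses at most one bit per machine and satisfies $\mathbb E[|\gamma-\theta|^2]\le C\sigma^2/m$ for all $|\theta|\le U$.*

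*Proof.* For $\sigma=1$, integrating Lemma 5.1 bounds the error by $C/m+CU^2e^{-c'm}$, where $c'>0$ is universal. Take $c\le c'/4$ and rescale. □

### 5.2 Properties of $u$ and $I_K$

From now on $f$ is log-concave, with median $0$ and $f(0)=1$. For $w\ge0$, define $\ell_\pm(w)$ and $\ell(w)$ by

$$\Pr[Z>\ell_+(w)]=\Pr[Z<-\ell_-(w)]=\tfrac12e^{-w},\qquad\ell(w)=1+\max(\ell_+(w),\ell_-(w)).$$

The following facts are proved in Appendix A. Each also applies to $-Z$.

**Lemma 5.2.**

(a) We have $f\le2$, and $f(x)\ge(1-F(x))f(z)$ for $z\le x$. In particular, $f(z)\le2f(x)$ for $z\le x\le0$.

(b) The function $\log F$ is concave. The function $\lambda$ is continuous, nonincreasing to the left of $0$ and nondecreasing to the right, with $\lambda(0)=2$.

(c) The function $u$ is nonincreasing and left-continuous, and equals $1$ on $(0,2]$. If $u_-(\alpha)>0$, then $x_\alpha=F^{-1}(u_-(\alpha))$ satisfies $\lambda(x_\alpha)=\max(\alpha,2)$. Moreover $\alpha u(\alpha)\le4$, and $\beta u(\beta)\le2\alpha u(\alpha)$ for $2\le\alpha\le\beta$.

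(d) The function $e^{8x}f(x)$ is nondecreasing on $(-\infty,1/8]$.

(e) The functions $\ell_\pm$ are concave and increasing, with $0\le\ell_\pm(w)\le w/2$. We have $f\ge e^{-w}$ on $[-\ell_-(w),\ell_+(w)]$, and $\Pr[|Z|>\ell(w)]\le e^{-w}$.

For $A\ge2$, define

$$G(A)=\int_0^A\alpha u(\alpha)\,d\alpha=\tfrac12\mathbb E[\min(\lambda(Z),A)^2],\qquad A'=\max\{\alpha\le A:u(\alpha)\ge A^{-2}\}.$$

Then $A'\ge2$ and $G(A)-G(A')\le1/2$.

**Lemma 5.3.**

(a) $I_K(A)$ is nondecreasing in $K$ and $A$, and $2\le I_K(A)\le G(A)\le4A$. If $K\ge A^2$, then $I_K(A)\ge\frac34G(A)$.

(b) Let $p(\alpha)=\min(\alpha,M)u(\alpha)$ with $0<M\le\infty$. Then $p(\beta)\le4p(\alpha)$ for $1\le\alpha\le\beta$, and

$$\int_0^ap\le\frac{10a}{a_1}\int_1^{a_1}p\qquad(2\le a_1\le a).$$

(c) For $s\ge1$, we have $I_K(sA)\le10sI_K(A)$ and $G(sA)\le10sG(A)$.

*Proof.* The pair $(2,1)$ is always admissible and has integral $2$. If $K\ge A^2$, then $(A',1)$ is admissible and has integral $G(A')\ge\frac34G(A)$. The rest of (a) follows from the definition and Lemma 5.2(c).

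For (b), write $p(\alpha)=\alpha u(\alpha)\min(1,M/\alpha)$. Lemma 5.2(c) then gives $p(\beta)\le4p(\alpha)$. Hence $\int_{a_1}^ap\le\frac{4a}{a_1-1}\int_1^{a_1}p$, and we also have $\int_0^1p\le\int_1^2p$. These two bounds give the displayed inequality.

Part (c) follows from (b), since decreasing $a$ preserves admissibility. □

By part (a), $\sqrt{2m}\le A_*\le4m$ and $\sum_iI_{K_i}(A_*)\ge A_*^2$. The Phase 2 machines account for at least half of this sum, and capping $K_i$ retains at least $3/4$ of each term. Therefore

$$\sum_{i\text{ in Phase 2}}\ \int_0^{a_i}p_i\ge A_*^2/6.\tag{1}$$

### 5.3 Expected Mean Squared Error Derivation

**Lemma 5.4.** Fix a group of $N$ machines and $\alpha\in[1,a]$. Let $s=\vartheta-\theta$ satisfy $|s|\le1/(10\alpha)$. Then

$$\frac{d}{ds}\mathbb E[\xi_\alpha(Z+V-s)]\ge c\,p(\alpha),\qquad\mathbb E|\xi_\alpha(Z+V-s)|\le\frac{25p(\alpha)}\alpha.\tag{2}$$

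Moreover, for both $\zeta=\xi_\alpha$ and $\zeta=|\xi_\alpha|$,

$$\Big|\sum_{i\text{ in the group}}\mathbb E[\zeta(Y_i-\vartheta)]-N\,\mathbb E[\zeta(Z+V-s)]\Big|\le\frac{40}\alpha.\tag{3}$$

*Proof.* Since $\delta-V$ has the same law as $V$, reflection reduces the proof to the case $u_-(\alpha)\ge u_+(\alpha)$. Put $v=u_-(\alpha)$ and $\rho=v\min(\alpha,1/\delta)$. Then $p(\alpha)/(2C_0)\le\rho\le p(\alpha)$ and $\alpha v\le f(x_\alpha)\le2\alpha v$.

The density of $Z+V$ is

$$q_0(x)=\frac{F(x)-F(x-\delta)}\delta\le\min\Big(\frac{F(x)}\delta,\ \sup_{z\le x}f(z)\Big).$$

Its density modulo $P$ is $q(x)=\sum_{k\in\mathbb Z}q_0(x+kP)$.

We first estimate $q_0$. Let $x_\alpha\le x\le x_\alpha+1/(5\alpha)$. Concavity of $\log F$ gives $F(x)\le e^{2/5}v\le3v/2\le3/4$. By Lemma 5.2(a), $f(x)\ge\alpha v/4$, so $\alpha/6\le f(x)/F(x)\le2\alpha$. Using concavity again,

$$q_0(x)\ge v(1-e^{-\alpha\delta/6})/\delta\ge\rho/12.$$

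On all of $(-\infty,x_\alpha+1/(5\alpha)]$ we have $f\le4\alpha v$ and $F\le3v/2$, and thus $q_0\le4\rho$.

For $z\le x_\alpha-5/\alpha$, we have $F(z)\le e^{-5}v$ and $f(z)\le2\alpha F(z+1/\alpha)\le2e^{-4}\alpha v$. Thus $q_0\le\rho/25$ on $(-\infty,x_\alpha-5/\alpha]$.

We next bound the terms that wrap around. Admissibility and $a\ge K/L$ give $\Pr[|Z|>L]\le Lp(a)\le4Lp(\alpha)$. By Lemma 5.2(a) and $\lambda\ge2$, for $|x|\ge2L$,

$$f(x)\le\frac2L\Pr[|Z|>|x|-L]\le8p(\alpha)e^{-2(|x|-2L)}.\tag{4}$$

Since $f(x_\alpha)\ge p(\alpha)/2$, this forces $|x_\alpha|\le4L$. For $C_0\ge88$, the interval defining $\xi_\alpha$, shifted by $s$, therefore lies in $[-P/8,P/8]$.

If $|x|\le P/8$ and $k\ne0$, then $[x+kP-\delta,x+kP]$ is at distance at least $|k|P/4$ from $0$, because $\delta\le P/2$. By (4),

$$0\le q(x)-q_0(x)\le Ce^{-C_0/2}p(\alpha)\le\rho/100,$$

where $C$ does not depend on $C_0$, and we fix $C_0$ large enough for the last inequality.

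The derivative in (2) is the value of $q$ at the right endpoint of the shifted interval minus its value at the left endpoint. It is at least $\rho/12-\rho/25-\rho/100=\rho/30$. The interval has length $6.1/\alpha$ and $q\le4.01\rho$ on it, which completes (2).

For (3), the samples have a common law, so we may compute the sum of expectations by giving every machine the same sample $X$. The $N$ values of $Y$ are then the points of $(\delta/N)\mathbb Z$ in $[X,X+\delta)$. The sum of $\zeta(\cdot-\vartheta)$ over these points differs from $N$ times its average over $[X,X+\delta]$ by at most its number of jumps in that interval. The expected number of jumps is $\delta$ times the sum of the values of $q$ at the two endpoints above. This is at most $10\delta\rho\le10u(\alpha)\le40/\alpha$. □

**Lemma 5.5.** Let $1/A_*\le t\le1/80$, and fix $\vartheta$ with $t/2\le|\vartheta-\theta|\le4t$. Then $S_t(\vartheta)$ has the sign of $\vartheta-\theta$, except with probability $e^{-ctA_*}$.

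*Proof.* Put

$$D=t^2\sum_i\int_1^{\min(a_i,1/(40t))}p_i.$$

By (1), Lemma 5.3(b) and $a_i\le A_*$, we have $D\ge ctA_*\ge ct\sqrt m$.

Lemma 5.4 applies to every $\alpha$ in these integrals. Integrating it over $\alpha$ and summing over the $O(\log m)$ groups gives

$$\operatorname{sign}(\vartheta-\theta)\,\mathbb E[S_t(\vartheta)]\ge cD-Ct\log^2m\ge cD/2$$

for large $m$.

Since $|\xi_\alpha|\in\{0,1\}$, we have the pointwise bound $\psi_t^2\le2t^2\int\alpha|\xi_\alpha|\,d\alpha$. Lemma 5.4 therefore bounds the variance of $S_t(\vartheta)$ by $CD+Ct\log m$, which is $O(D)$. The summands are independent and $|\psi_t|\le1$, so Bernstein's inequality bounds the probability of a wrong sign by $e^{-cD}$. □

**Theorem 5.2.** *Let $\mu$ be log-concave and $U\le\sigma e^{cm}$. The protocol of Section 4 satisfies $\mathbb E[|\hat\theta-\theta|^2]\le C\sigma^2/A_*^2$ for all $|\theta|\le U$.*

*Proof.* Take $\sigma=1$. By Lemma 5.1, the event $|\gamma-\theta|>1/80$ contributes at most $CU^2e^{-c'm}\le C/m^2\le C/A_*^2$, provided $c$ is small. Outside this event, the loop starts with $|\vartheta-\theta|\le4t$.

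Call a scale $t$ *bad* if $S_t(\vartheta)$ has the wrong sign at some $\vartheta\in t\mathbb Z$ with $t/2\le|\vartheta-\theta|\le4t$. There are at most nine such points, so $t$ is bad with probability at most $9e^{-ctA_*}$.

Suppose that $|\vartheta-\theta|\le4t$ and $t$ is not bad. After the move the error is at most $5t/2$, and after rounding it is at most $3t$. Thus $|\vartheta-\theta|\le4t$ holds again at the next scale.

If no scale is bad, the final error is at most $4/A_*$. If $t$ is the first bad scale, the remaining moves form a geometric series and the final error is at most $14t$. The remaining contribution to the mean squared error is therefore at most

$$\frac{16}{A_*^2}+C\sum_tt^2e^{-ctA_*}\le\frac C{A_*^2},$$

where the sum is over the geometric sequence of scales used in the loop. □

## 6 Lower Bound Analysis

We now show that no quantizer with $K$ outputs carries more information than $I_K$, up to a constant, on average over $\theta$. Fix $A\ge2$, $\varepsilon=1/A$ and $U\ge1$. For a Borel set $E$, write

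$$g(\theta)=g_E(\theta)=\int_Ef(x-\theta)\,dx.$$

This function is Lipschitz because $f$ has bounded variation. We write $\mathrm{TV}(h;J)$ for the variation of a function $h$ on an interval $J$.

### 6.1 From Hellinger Distance to Variation

For $x,x'\ge0$ and $\kappa=1-2\alpha\varepsilon$, put

$$e_\alpha(x,x')=\big(|x-x'|-2\alpha\varepsilon\max(x,x')\big)_+=(\kappa x-x')_++(\kappa x'-x)_+.$$

This function is subadditive and positively homogeneous in $(x,x')$. Direct integration gives

$$(\sqrt x-\sqrt{x'})^2\le\frac{(x-x')^2}{\max(x,x')}=4\varepsilon\int_0^Ae_\alpha(x,x')\,d\alpha.\tag{5}$$

Define

$$\Delta_E(\alpha)=\int_0^Ue_\alpha\big(g_E(\theta),g_E(\theta+\varepsilon)\big)\,d\theta.$$

By sublinearity and Fubini's theorem,

$$\Delta_E(\alpha)\le\int e_\alpha\big(f(z),f(z-\varepsilon)\big)\,\big|E\cap[z,z+U]\big|\,dz.\tag{6}$$

**Lemma 6.1.** For every $\alpha>0$ and every Borel set $E$:

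(a) $\int e_\alpha(f(z),f(z-\varepsilon))\,dz\le4\varepsilon\max(\alpha,1)u(\alpha)$.

(b) $\Delta_E(\alpha)\le\varepsilon\,\mathrm{TV}\big(\min(g_E,u(\alpha));[0,U+1]\big)$.

*Proof.* Let $v=g(\theta)$ and $v'=g(\theta+\varepsilon)$, and suppose $\kappa v>v'$. Choose $x\le\infty$ with $F(x)=v$. A log-concave location family has monotone likelihood ratio, so the Neyman–Pearson lemma gives $v'\ge F(x-\varepsilon)$. Hence

$$0<\kappa v-v'\le\varepsilon\Big(\sup_{z\le x}f(z)-2\alpha v\Big).$$

If $\alpha\le2$, this is at most $2\varepsilon$, and $v\le1=u(\alpha)$.

If $\alpha>2$, then $f\le2$ forces $v<1/2$. Lemma 5.2(a) then gives $2f(x)>2\alpha v$, so $v\le u_-(\alpha)$ and $x\le x_\alpha$. It follows that $\kappa v-v'\le2\varepsilon f(x_\alpha)=2\varepsilon\alpha u_-(\alpha)$.

The case $\kappa v'>v$ is symmetric. Applying these bounds at $\theta=0$ to the sets where $\kappa f(z)>f(z-\varepsilon)$ and where $\kappa f(z-\varepsilon)>f(z)$ proves (a).

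We have also shown that $e_\alpha(v,v')>0$ implies $v,v'\le u(\alpha)$. Therefore $e_\alpha(v,v')\le|\min(v,u(\alpha))-\min(v',u(\alpha))|$, and integration over $\theta$ proves (b). □

**Lemma 6.2.** If $J$ has length at most $1/8$ and $v>0$, then $\mathrm{TV}(\min(g_E,v);J)\le6v$.

*Proof.* Split $E$ at the left endpoint of $J$. Write $g=g_1+g_2$, where $g_1$ comes from the left part and $g_2$ from the right part. By Lemma 5.2(d) and its mirror image,

$$e^{-8\theta}g_1(\theta)\text{ is nonincreasing and }e^{8\theta}g_2(\theta)\text{ is nondecreasing on }J.\tag{7}$$

The function $\min(g_1,v)$ takes values in $[0,v]$ and has derivative at most $8v$. Its upward variation on $J$ is at most $v$, so its variation is at most $3v$. The same bound holds for $\min(g_2,v)$. Finally, $\min(g,v)=\min(\min(g_1,v)+\min(g_2,v),v)$. □

### 6.2 Variation on Long Intervals

Summing Lemma 6.2 over short intervals is not sharp, because a long tail prevents $g$ from repeatedly falling to small values. The next two lemmas quantify this effect.

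**Lemma 6.3.** Let $\alpha\ge2$ and $w\ge0$ satisfy $0<\alpha u(\alpha)\le4e^{-w}$. Then

$$\Delta_E(\alpha)\le C\varepsilon u(\alpha)\big(1+U/\ell(w)\big).$$

*Proof.* Put $v=u(\alpha)$ and cut the line into windows of length $1/8$. Call a window $W$ *heavy* if $|E\cap W|\ge ve^{1+w/2}$. Let $E_1$ be the part of $E$ in heavy windows and let $E_0=E\setminus E_1$. Then $\Delta_E\le\Delta_{E_0}+\Delta_{E_1}$.

By (6), Lemma 6.1(a) and $\ell(w)\le1+w/2$,

$$\Delta_{E_0}(\alpha)\le C\varepsilon e^{-w}\cdot Uve^{w/2}\le C\varepsilon vU/\ell(w).$$

For $E_1$, consider the interval $S=\{f\ge e^{-1-w/2}\}$, which contains a mode of $f$. By Lemma 5.2(e) it has probability at least $1-e^{-1}$, so $|S|>1/4$. The same lemma gives $|S|\ge\frac12\max(\ell_+(w),\ell_-(w))$.

For a heavy window $W$, the interval $B_W=\{\theta:W-\theta\subset S\}$ thus has length $|S|-1/8\ge c\ell(w)$. On it, $g_{E_1}\ge v$. So $\min(g_{E_1},v)$ is constant on $\bigcup_WB_W$, and the complement of this union in $[0,U+1]$ has at most $C(1+U/\ell(w))$ components.

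Remove an interval of length $1/8$ from each end of such a component. By Lemma 6.2, the removed parts contribute variation at most $12v$. On what remains, each translated heavy window $W-\theta$ stays on one side of $S$. There $g_{E_1}$ is the sum of a nonincreasing and a nondecreasing function, both nonnegative, so $\min(g_{E_1},v)$ has variation at most $2v$. Lemma 6.1(b) completes the proof. □

**Lemma 6.4.** Let $\varphi:[0,\infty)\to[0,T]$ be nonincreasing and integrable. Suppose that $\Phi(w)=\int_0^w\varphi$ satisfies $\Phi(w)\le T\ell(w)$ for all $w\ge0$. Extend $\varphi$ and $\Phi$ by zero to negative arguments. Let $g=g_E$, $K>0$ and $w(\theta)=-\log(Kg(\theta))$. Then

$$\int_{[0,U+1]\cap\{g>0\}}\varphi(w(\theta))\frac{|g'(\theta)|}{g(\theta)}\,d\theta\le C\big(TU+\Phi(\infty)\big).$$

*Proof.* *Step 1: reduction to one tail.* Since $g'=0$ almost everywhere on each level set of $g$, we may take $\varphi$ right-continuous. Write $\varphi(w)=\nu((w,\infty))$ for a finite measure $\nu$ on $(0,\infty)$, so that $\Phi(w)=\int\min(w,t)\,\nu(dt)$.

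Let $\nu_+$ be the restriction of $\nu$ to $\Omega=\{t:\ell_+(t)\ge\ell_-(t)\}$. For $w>0$, concavity of $\ell_+$ gives

$$\int_{(0,w]}t\,\nu_+(dt)\le\sup_{t\in\Omega,\,t\le w}\Phi(t)\le T(1+\ell_+(w)),$$

$$w\,\nu_+((w,\infty))\le w\sup_{t\in\Omega,\,t\ge w}\frac{\Phi(t)}t\le T(1+\ell_+(w)).$$

The same bounds hold for $\nu-\nu_+$ with $\ell_-$ in place of $\ell_+$. The integral in the lemma is linear in $\nu$. By reflection and translation, it therefore suffices to prove the lemma under the hypothesis

$$\Phi(w)\le2T(1+\ell_+(w)).\tag{8}$$

*Step 2: reduction to increases.* Let $h(\theta)=\Phi(w(\theta))$, with $h=\Phi(\infty)$ where $g=0$. Cut $[0,U+1]$ into $O(U)$ intervals $J$ of length at most $1/8$.

For an integer $n\ge0$, apply Lemma 6.2 with $v=e^{-n}/K$. It shows that the part of $J$ where $n\le w(\theta)<n+1$ contributes at most $6e\,\varphi(n)$ to the integral. The values of $n$ that occur on $J$ are consecutive. For all but the first two, $[n-1,n]\subset w(J)$ and $\varphi(n)\le\Phi(n)-\Phi(n-1)$. So $J$ contributes at most

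$$6e\big(2T+\max_Jh-\min_Jh\big).$$

Let $\eta_J$ be the largest value of $h(\theta_2)-h(\theta_1)$ over $\theta_1\le\theta_2$ in $J$. Any decrease of $h$ within $J=[y,y']$ is at most $2\eta_J+h(y)-h(y')$. The endpoint terms telescope, so

$$\sum_J\big(\max_Jh-\min_Jh\big)\le3\sum_J\eta_J+\Phi(\infty).$$

It remains to bound $\sum_J\eta_J$.

*Step 3: a running maximum.* Define

$$M(\theta)=\sup_{s\ge0}\big(h(\theta-s)-2Ts\big).$$

Then $0\le h\le M\le\Phi(\infty)$, and $M(\theta)+2T\theta$ is nondecreasing.

**Claim:** If $\theta_1<\theta_2$ lie in $J$ and $h(\theta_2)-h(\theta_1)>2T$, then $M(\theta_1)\le h(\theta_1)+3T$.

*Proof.* Since $\Phi$ is $T$-Lipschitz, $g(\theta_2)<e^{-2}g(\theta_1)$. Split $E$ at $\theta_1$ and write $g=g_1+g_2$ as in Lemma 6.2. By (7), $g_2(\theta_1)\le e\,g_2(\theta_2)\le g(\theta_1)/e$. Hence $g_1(\theta_1)\ge g(\theta_1)/2$.

For $z\le0\le s$, log-concavity gives $f(z+s)f(0)\ge f(z)f(s)$. Integrating over the left part of $E$, we obtain

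$$g(\theta_1-s)\ge f(s)g_1(\theta_1)\ge f(s)g(\theta_1)/2.$$

If $s=\ell_+(w)$ for some $w$, then $-\log f(s)\le w$. Otherwise $s\ge\sup\ell_+$. In both cases (8) gives $\Phi(-\log f(s))\le2T(1+s)$. By subadditivity of $\Phi$,

$$h(\theta_1-s)\le h(\theta_1)+\Phi(\log2)+2T(1+s)\le h(\theta_1)+3T+2Ts.\qquad\square$$

By the claim, $\eta_J$ is at most $3T$ plus the increase of $M(\theta)+2T\theta$ across $J$. Summing over $J$ gives $\sum_J\eta_J\le CTU+\Phi(\infty)$. □

### 6.3 Derivation of the Optimal Error

**Lemma 6.5.** For every Borel partition $E_1,\dots,E_K$ of $\mathbb R$ with $K\ge2$,

$$\int_0^U\sum_{y=1}^K\Big(\sqrt{g_{E_y}(\theta+\varepsilon)}-\sqrt{g_{E_y}(\theta)}\Big)^2d\theta\le C\varepsilon^2I_K(A)(U+\log A).$$

*Proof.* Write $I=I_K(A)$. By (5), it suffices to prove

$$\int_0^A\sum_y\Delta_{E_y}(\alpha)\,d\alpha\le C\varepsilon I(U+\log A).\tag{9}$$

For $\alpha\le A'$, let $d(\alpha)=\log_+\frac1{Ku(\alpha)}$. This function is nondecreasing, left-continuous and at most $2\log A$. It satisfies $e^{-d(\alpha)}\le Ku(\alpha)$, with equality when $d(\alpha)>0$. By Lemma 5.2(e), the pair $(\alpha,\ell(d(\alpha)))$ is admissible for $2\le\alpha\le A'$. Let

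$$\alpha_0=\max\{\alpha\in[2,A']:\alpha\,\ell(d(\alpha))\le K\}.$$

The set contains $2$, and admissibility gives $G(\alpha_0)\le I$. We split the integral in (9) into three ranges.

*First range: $\alpha\le\alpha_0$ or $\alpha>A'$.* By (6) and Lemma 6.1(a),

$$\sum_y\Delta_{E_y}(\alpha)\le4\varepsilon U\max(\alpha,1)u(\alpha).$$

This range therefore contributes at most $4\varepsilon U(I+1)$. If $\alpha_0=A'$, we are done.

Otherwise let $d_0=\lim_{\alpha\downarrow\alpha_0}d(\alpha)$ and $w_0=2d_0+2$. The definition of $\alpha_0$ gives $\alpha_0\le K\le\alpha_0\ell(d_0)$. We also have

$$K\int_{\{\alpha\in(\alpha_0,A']:\ d(\alpha)\le w\}}u(\alpha)\,d\alpha\le I\ell(w)\qquad(w\ge0).\tag{10}$$

To see this when the set is nonempty, let $a$ be its largest point and put $L=\ell(d(a))\le\ell(w)$. Every $\alpha$ in the set satisfies $\alpha>K/\ell(d(\alpha))\ge K/L$, so (10) follows from the admissibility of $(a,L)$.

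*Second range: $\alpha\in(\alpha_0,A']$ with $d(\alpha)\le w_0$.* Here $\alpha u(\alpha)\le4e^{-d_0}$. This is immediate from Lemma 5.2(c) if $d_0=0$. If $d_0>0$, the same lemma gives

$$\alpha u(\alpha)\le2\alpha_0u(\alpha_0+)\le2Ku(\alpha_0+)=2e^{-d_0}.$$

Apply Lemma 6.3 with $w=d_0$ to each of the $K$ sets, and then use (10). Since $\ell(w_0)\le2\ell(d_0)\le C\log A$, this range contributes at most

$$C\varepsilon\big(1+U/\ell(d_0)\big)I\ell(w_0)\le C\varepsilon I(U+\log A).$$

*Third range: $\alpha\in(\alpha_0,A']$ with $d(\alpha)>w_0$.* Define

$$a(t)=\sup\{\alpha\le A':d(\alpha)<t\}\quad(t>d_0),\qquad\varphi(t)=\sup_{t'\ge\max(t,w_0)}e^{-t'}a(t')\quad(t\ge0).$$

Fix $y$, and let $g=g_{E_y}$ and $w(\theta)=-\log(Kg(\theta))$. In this range, $g(\theta)<u(\alpha)$ holds exactly when $d(\alpha)<w(\theta)$. The set of such $\alpha$ is empty if $w(\theta)\le w_0$. For $w_0<w(\theta)<\infty$, its measure is at most $a(w(\theta))\le\varphi(w(\theta))/(Kg(\theta))$.

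The variation of $\min(g,v)$ is the integral of $|g'|$ over $\{0<g<v\}$. By Lemma 6.1(b) and Fubini's theorem, $E_y$ therefore contributes at most

$$\frac\varepsilon K\int_{[0,U+1]\cap\{g>0\}}\varphi(w(\theta))\frac{|g'(\theta)|}{g(\theta)}\,d\theta.\tag{11}$$

We now check the hypotheses of Lemma 6.4. Suppose that $d_0<t<t'$ and $a(t)<\beta<\alpha<a(t')$. Lemma 5.2(c) gives

$$\alpha e^{-t'}\le K\alpha u(\alpha)\le2K\beta u(\beta)\le2\beta e^{-t}.$$

Taking limits yields $e^{-t'}a(t')\le2e^{-t}a(t)$, which also holds trivially if $a(t')=a(t)$. Thus $\varphi(t)\le2e^{-t}a(t)$ for $t>d_0$.

Next,

$$\alpha_0e^{-d_0}\le\alpha_0Ku(\alpha_0)\le\alpha_0^2u(\alpha_0)\ell(d_0)\le2G(\alpha_0)\ell(d_0)\le2I\ell(d_0).$$

By Fubini's theorem and (10), for $w\ge d_0$,

$$\int_{d_0}^we^{-t}a(t)\,dt\le\alpha_0e^{-d_0}+\int_{\{\alpha\in(\alpha_0,A']:\ d(\alpha)\le w\}}e^{-d(\alpha)}d\alpha\le3I\ell(w).$$

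The function $\varphi$ is nonincreasing and is constant on $[0,w_0]$, and $d_0\le w_0/2$. Hence $\Phi(w)\le12I\ell(w)$ for $w\ge w_0$. This bound extends to $w<w_0$, where $\Phi$ is linear, because $\ell(w)/w$ is nonincreasing. In particular, $\varphi(0)=\Phi(1)\le18I$.

Finally, put $w_1=4\log A+2\ge w_0$. Since $a(t)\le A$,

$$\Phi(\infty)\le\Phi(w_1)+2Ae^{-w_1}\le CI\log A.$$

Lemma 6.4 with $T=18I$ now bounds (11) by $C\varepsilon I(U+\log A)/K$. Summing over $y$ proves (9). □

**Theorem 6.1.** *There are universal constants $c,C>0$ with the following property. Let $\mu$ have a log-concave density, and let $\sigma$ be the reciprocal of that density at its median. Let $m\ge C$, $\sigma\log m\le U\le\sigma e^{cm}$ and $b_1,\dots,b_m\ge1$. Let $A_*$ be the precision of Definition 4.2, computed for the rescaled distribution. Then*

$$c\,\frac{\sigma^2}{A_*^2}\le R(b_1,\dots,b_m)\le C\,\frac{\sigma^2}{A_*^2}.$$

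*The upper bound is attained by the deterministic protocol of Section 4.*

*Proof.* The upper bound is Theorem 5.2. For the lower bound, take $\sigma=1$, $A=sA_*$ and $\varepsilon=1/A$, where $s\ge2$ is a constant chosen below. By Lemma 5.3(c) and Definition 4.2,

$$\sum_iI_{K_i}(A)\le5s\sum_iI_{K_i}(2A_*)\le20sA_*^2=\frac{20}sA^2.$$

For $m\ge4s$ we also have $\log A\le2\log m\le2U$.

Let $H^2(\theta)$ be the squared Hellinger distance, without a factor $1/2$, between the joint laws of the seed and the messages at $\theta$ and at $\theta+\varepsilon$. Given the seed, the messages are independent, and message $i$ comes from a partition of $\mathbb R$ into $K_i$ sets. Squared Hellinger distance is subadditive over products. Applying Lemma 6.5 on $[0,U/2]$ and averaging over the seed gives

$$\frac2U\int_0^{U/2}H^2(\theta)\,d\theta\le C\varepsilon^2\sum_iI_{K_i}(A)\le\frac{20C}s.$$

Choose $s$ so that the right side is at most $1/4$. For some $\theta\in[0,U/2]$, the two laws are then at total variation distance at most $H(\theta)\le1/2$. Under one of the parameters $\theta$ and $\theta+\varepsilon$, the estimate errs by at least $\varepsilon/2$ with probability at least $1/4$. Both parameters lie in $[-U,U]$, so $R\ge\varepsilon^2/16$. □

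We can now find the best use of $O(m)$ bits in total. Define

$$\Gamma(A)=\max_{2\le a\le A}\frac{G(a)}{\log a},\qquad A_\circ=\sup\{A\ge2:m\Gamma(A)\ge A^2\}.$$

**Corollary 6.1.** Let $\mu$, $m$ and $U$ be as in Theorem 6.1, and fix $\beta\ge2$. Up to constants depending only on $\beta$,

$$\min_{b_1+\dots+b_m\le\beta m}R(b_1,\dots,b_m)\asymp\frac{\sigma^2}{A_\circ^2}.$$

For fixed $\mu$, this has order $\sigma^2/m$ if $\mathbb E[\min(\lambda(Z),a)^2]=O(\log a)$ as $a\to\infty$. Otherwise it is $o(\sigma^2/m)$.

*Proof.* For $2\le\alpha\le A$, we have $u(\alpha)\le2G(\alpha)/\alpha^2\le2\Gamma(A)\alpha^{-2}\log\alpha$. So for $K=2^b\ge2$,

$$I_K(A)\le G(\min(K,A))+2K\Gamma(A)\int_K^\infty\frac{\log\alpha}{\alpha^2}\,d\alpha\le Cb\,\Gamma(A).$$

Give one bit to each machine that has none, which can only reduce the error. Then $\sum_iI_{K_i}(A)\le C(\beta+1)m\Gamma(A)$. Lemma 5.3(c) gives $\Gamma(sA)\le10s\Gamma(A)$, and hence $A_*\le C\beta A_\circ$.

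Conversely, let $a\le A_\circ$ attain $\Gamma(A_\circ)$, and put $b=\lceil2\log_2a\rceil$. Since $A_\circ\le Cm$, we have $b=O(\log m)$. Give $b$ bits to each of $\lfloor m/b\rfloor$ machines and one bit to each of the others, for at most $2m$ bits in total. Lemma 5.3(a) gives $\sum_iI_{K_i}(A_\circ)\ge cm\Gamma(A_\circ)\ge cA_\circ^2$, and Lemma 5.3(c) then gives $A_*\ge cA_\circ$.

Theorem 6.1 now yields the rate. The ratio $A_\circ^2/m$ is bounded below by a positive constant. It stays bounded if $\Gamma$ is bounded, and tends to infinity otherwise. □

## 7 Uniform, Exponential and Gamma Distribution Analysis

We now evaluate the optimal error for several distributions. Constants in this section may depend on the distribution.

Consider the log-concave densities proportional to $x^{s-1}e^{-x^r}$ on $x>0$, with $1\le s\le2$ and $r\ge1$. They include the exponential ($s=r=1$), the half-normal ($s=1$, $r=2$) and the Gamma distributions ($r=1$). We count the uniform distribution as the case $s=1$, $r=\infty$.

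**Lemma 7.1.** For these distributions and $K=2^b$,

$$I_K(A)\asymp\begin{cases}\min(A,K)\,\big(1+\log_+(A/K)\big)^{1-1/r}&s=1,\\ \min(A,K/b^{1/r})^{2-s}&1<s<2,\\ \log\min(A,K)&s=2.\end{cases}$$

*Proof.* For the uniform distribution, $u(\alpha)=\min(1,2/\alpha)$. The pair $(A,1)$ is admissible and maximizes the integral, which gives the claim.

Let $r<\infty$. At a small distance $x$ from the left endpoint, $F\asymp x^s$ and $\lambda\asymp1/x$. In the right tail, $u_+(\alpha)$ decays at least exponentially. So $u(\alpha)\asymp\alpha^{-s}$ for $\alpha\ge1$. Also $-\log\Pr[|Z|>L]\asymp L^r$ for $L\ge1$. Admissibility therefore requires $a^s\le CKe^{CL^r}$, and it is implied by $a^s\le cKe^{cL^r}$.

Suppose $s=1$, and put $\Lambda=1+\log_+(A/K)$. The pair $(A,C\Lambda^{1/r})$ is admissible. It gives the lower bound because $\min(\alpha,K/L)\ge\min(\alpha,K)/L$. For $A\le K$, the upper bound is Lemma 5.3(a). For $A>K$, every admissible pair has integral at most

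$$\frac{CK}L\Big(1+\log_+\frac{aL}K\Big)\le\frac{CK}L\big(1+\log L+\min(\Lambda,L^r)\big)\le CK\Lambda^{1-1/r}.$$

Suppose $1<s<2$. The admissible pair $(\min(A,K),Cb^{1/r})$ gives the lower bound. Every admissible pair has integral at most $C(1+\min(a,K/L)^{2-s})$, which gives the upper bound when $L\ge cb^{1/r}$. When $L<cb^{1/r}$ and $c$ is small, admissibility forces $a\le CK^{(1+1/s)/2}\le CK/b^{1/r}$, and the upper bound follows again.

Suppose $s=2$. Every integral is at most $C\log\min(A,K)$. Lemma 5.3(a), applied at $\min(A,\sqrt K)$, gives the lower bound for $K\ge4$. For $K=2$ we use $I_K(A)\ge2$. □

For the same distributions, $G(a)\asymp a^{2-s}$ if $s<2$, and $G(a)\asymp\log a$ if $s=2$. For the Gaussian, Laplace and logistic distributions, $\lambda$ grows at most linearly, so $G$ is bounded. Solving for $A_*$ and $A_\circ$ gives the following result.

**Theorem 7.1.** *Let $\sigma=1$ and $\log m\le U\le e^{cm}$. The optimal one-shot mean squared error has the following order.*

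| Distribution | $b$ bits per machine, $2\le K=2^b\le m$ | $2m$ bits in total | Arbitrarily many bits |
|---|---|---|---|
| Gaussian, Laplace, logistic | $1/m$ | $1/m$ | $1/m$ |
| Uniform | $\dfrac1{mK\log(em/K)}$ | $\Big(\dfrac{\log m}m\Big)^2$ | $1/m^2$ |
| Half-normal | $\dfrac1{mK\sqrt{\log(em/K)}}$ | $\Big(\dfrac{\log m}m\Big)^2$ | $1/m^2$ |
| Exponential | $\dfrac1{mK}$ | $\Big(\dfrac{\log m}m\Big)^2$ | $1/m^2$ |
| Gamma, shape $1<s<2$ | $\dfrac{(b/K)^{2-s}}m+m^{-2/s}$ | $\Big(\dfrac{\log m}m\Big)^{2/s}$ | $m^{-2/s}$ |
| Gamma, shape $2$ | $\dfrac1{mb}$ | $1/m$ | $\dfrac1{m\log m}$ |

The uniform, half-normal and exponential densities each have a jump, and they share the same rate when communication is unlimited. Their one-bit rates differ only because of their tails.

## Appendices

### A Proof of Lemma 5.2

Let $Q(v)=f(F^{-1}(v))$ for $0<v<1$. Its one-sided derivatives at $F(x)$ equal those of $\log f$ at $x$, so $Q$ is concave (see [3]). It is positive, and $Q(1/2)=1$.

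(a) For $v\le v'$, concavity and positivity give $Q(v')\ge Q(v)\frac{1-v'}{1-v}\ge(1-v')Q(v)$. Taking $v'=1/2$ here and in the mirror inequality gives $Q\le2$.

(b) The ratio $Q(v)/v$ is nonincreasing and $Q(v)/(1-v)$ is nondecreasing. Both are continuous and equal $2$ at $v=1/2$. At $v=F(x)$ they equal $f(x)/F(x)$ and $f(x)/(1-F(x))$.

(c) The first two sentences follow from (b) and the definition of $u$. For $\alpha\ge2$ with $u_-(\alpha)>0$, they give $\alpha u_-(\alpha)=f(x_\alpha)$, where $x_\alpha\le0$ is nonincreasing in $\alpha$. Apply (a), do the same for $u_+$, and add.

(d) Since $f\le2$, we have $F(1/8)\le3/4$. A concave function with values in $[0,2]$ on $(0,1)$ has slope at least $-8$ on $(0,3/4]$. So $(\log f)'\ge-8$ on the part of the support to the left of $1/8$.

(e) The function $\ell_+$ is the inverse of $x\mapsto-\log(2(1-F(x)))$. This map vanishes at $0$ and has nondecreasing derivative $\lambda\ge2$. Hence $\ell_+$ is concave and increasing, with $\ell_+(w)\le w/2$. For $0\le x\le\ell_+(w)$, we have $f(x)\ge2(1-F(x))\ge e^{-w}$. The argument for $\ell_-$ is symmetric, and the tail bound follows from the definition of $\ell$. □

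## References

[1] L. P. Barnes, Y. Han, and A. Özgür. "Lower bounds for learning distributions under communication constraints via Fisher information." *arXiv:1902.02890.*

[2] L. Birgé. "Approximation dans les espaces métriques et théorie de l'estimation." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 65 (1983).

[3] S. Bobkov. "Extremal properties of half-spaces for log-concave distributions." *Annals of Probability* 24 (1996).

[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. "Communication lower bounds for statistical estimation problems via a distributed data processing inequality." *Proceedings of the 48th ACM Symposium on Theory of Computing*, 2016.

[5] Yu. A. Brudnyi and N. Ya. Krugljak. *Interpolation Functors and Interpolation Spaces, Volume I.* North-Holland, 1991.

[6] T. T. Cai and H. Wei. "Distributed Gaussian mean estimation under communication constraints: optimal rates and communication-efficient algorithms." *arXiv:2001.08877.*

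[7] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang. "Optimality guarantees for distributed statistical estimation." *arXiv:1405.0782.*

[8] Y. Han, A. Özgür, and T. Weissman. "Geometric lower bounds for distributed parameter estimation under communication constraints." *arXiv:1802.08417.*

[9] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.

[10] M. Jin. "Probabilistic error upper bounds for distributed statistical estimation." *Dartmouth Computer Science Technical Report TR2020-903*, 2020.

[11] A. Kipnis and J. C. Duchi. "Mean estimation from one-bit measurements." *arXiv:1901.03403.*

[12] R. Kumar and S. Vatedka. "One-bit distributed mean estimation with unknown variance." *arXiv:2501.18502.*

[13] I. Lau and J. Scarlett. "Order-optimal sequential 1-bit mean estimation in general tail regimes." *arXiv:2604.07796.*

[14] I. Lau and J. Scarlett. "Non-adaptive 1-bit mean estimation: minimax rates and the sample-interval tradeoff." *arXiv:2609.08564.*

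[15] L. Le Cam. "Convergence of estimates under dimensionality restrictions." *Annals of Statistics* 1 (1973).

[16] Y. Miao. "Universal refinement without interaction: order-optimal 1-bit mean estimation." *arXiv:2607.24358.*

[17] I. Sason and S. Verdú. "$f$-divergence inequalities." *IEEE Transactions on Information Theory* 62 (2016).

[18] L. Schuchman. "Dither signals and their effect on quantization noise." *IEEE Transactions on Communication Technology* 12 (1964).

[19] A. Vempaty and L. R. Varshney. "The non-regular CEO problem." *arXiv:1408.0573.*

[20] Q. Wang and C. Gao. "Instance-optimal adaptive location estimation via multiscale mid-summaries." *arXiv:2609.20749.*
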